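# The dimension threshold for linear convergence of the ADMM with larger step size on correlation matrices calibrating problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating direction method of multipliers (ADMM) with larger step size of Sun, Sun and Wang was tested on calibrating $n\times n$ correlation matrices whose off-diagonal entries must lie in $[-\alpha,\alpha]$, with $\alpha=0.1$. We ask in which dimensions the method, in the form used in that test, converges linearly for every input and every initial point. When $1/\alpha\ge5$ is an integer, we prove that this holds if and only if $n<\frac32(1+1/\alpha)$, whatever admissible penalty and step sizes are used. For the other $\alpha\le1/5$ we locate the threshold to within one. The threshold comes from the Bukh–Cox bound on nearly orthogonal vectors. For $\alpha=0.1$, convergence is always linear when $n\le16$, and the worst-case rate is exactly $k^{-1/2}$ when $17\le n\le20$. When $n\ge15d+2$, the worst-case rate of the primal-dual iterates over a ball of initial points is no better than $k^{-1/(2^{d+1}-2)}$.

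**Keywords:** Alternating direction method of multipliers, correlation matrices calibrating problems, linear convergence, error bounds, nearly orthogonal vectors.

**2020 MSC:** 90C25, 90C22, 65K05, 52C35.

## 1. Introduction

Given a symmetric matrix $C\in\mathcal S^n$ and a number $\alpha\in(0,1)$, we study the calibrating problem

$$
\min\Big\{\tfrac12\|X-C\|^2\ \Big|\ X\in\mathcal S^n_+\cap\mathcal B\Big\},\qquad
\mathcal B=\{Y\in\mathcal S^n\mid Y_{ii}=1,\ |Y_{ij}|\le\alpha\ (i\ne j)\}.\tag{1.1}
$$

Without the off-diagonal bounds this is the nearest correlation matrix problem of finance [10, 14]. With them it is a standard test problem for splitting methods [9, 17]. It is put in two-block form by duplicating the variable and the objective:

$$
\min\Big\{\tfrac12\|X-C\|^2+\tfrac12\|Y-C\|^2\ \Big|\ X-Y=0,\ X\in\mathcal S^n_+,\ Y\in\mathcal B\Big\}.\tag{1.2}
$$

Sun, Sun and Wang [17] proposed an ADMM in which the dual step size $\gamma$ may be any positive number, provided that each step is then shortened by a factor $\rho<\min\{\gamma,1/\gamma\}$. They proved convergence, without a rate, and applied the method to (1.2) with $\alpha=0.1$ and no proximal terms. Their iteration count was 53 for each of $n=200,300,400,500$, which suggests a linear rate insensitive to the dimension. Problem (1.2) also looks benign: both objectives are strongly convex, $\mathcal B$ is a box, and the identity matrix is a Slater point.

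The known theorems do not decide whether the rate is always linear. Han, Sun and Zhang [8] obtain a linear rate for the semi-proximal ADMM from an error bound, and for quadratic semidefinite programs they verify it under second-order conditions. The local results of Kang, Jiang and Yang [11] and of Ding, Lu and Yang [5] assume strict complementarity. The rates of Wang and Pong [19] for Dykstra-type methods assume a relative interior condition. The nearest correlation matrix problem is always nondegenerate [14], but once bounds are added, nondegeneracy has to be assumed [7]. In the other direction, error bounds can fail for semidefinite programs with suitably chosen constraints [4, 16], and the resulting slow behavior of the ADMM is studied in [12]. In (1.1), however, the constraints are fixed and only $C$ can be chosen.

This leads to the following question: *for the box used in [17], in which dimensions does the method converge linearly for every input and every initial point?* We show that there is a sharp threshold. Our results cover the parameter range of [17] and the classical ADMM, in both cases without proximal terms.

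1. If $n<\frac32(1+1/\alpha)$, convergence is linear for every input and every initial point. No complementarity or nondegeneracy assumption is needed (Corollary 3.6).
2. Let $\alpha\le1/5$ and $n\ge N(\alpha):=\lceil1+1/\alpha\rceil+\lceil(1+1/\alpha)/2\rceil$. Then there is one explicit input for which, from an open set of initial points, the primal-dual error has exact order $k^{-1/2}$ and the primal error has exact order $k^{-1}$ (Theorem 4.2). For integer $1/\alpha$, no dimension is left between this statement and the first. Otherwise at most one is left.
3. Let $1/\alpha\ge5$ be an integer and $n\ge d(N(\alpha)-2)+2$. Then there is an input whose worst-case primal-dual error after $k$ steps, over a ball of initial points, is at least of order $k^{-1/(2^{d+1}-2)}$ (Theorem 4.6). Together with an upper bound (Theorem 3.5), this shows that the worst-case exponent is $2^{-\Theta(n)}$ for each such $\alpha$.

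The link behind the threshold is that a feasible matrix is the Gram matrix of $n$ nearly orthogonal unit vectors. Slow convergence needs two independent linear relations among them. A theorem of Bukh and Cox [2] limits how early two relations can occur, and we show that, for integer $1/\alpha\ge5$, slow convergence appears in the first dimension that their theorem allows.

Several tools come from earlier work. Cui, Sun and Toh [3] used the fact that nullity at most one yields an error bound. Lemma 2.4 is a version of Sturm's error bound [16]; see also [13]. The exponents $1/(2^{d+1}-2)$ occur for alternating projections in [6]. The chain in Section 4 imitates Sturm's example, and Tanigawa [18] built related chains for matrix completion. What is new is the threshold, and the realization of the slow rates inside the fixed feasible set of (1.1).

Section 2 collects the optimality conditions and two auxiliary results. Section 3 states the method and proves the upper bounds. Section 4 constructs the slow problems, and Section 5 concludes.

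Throughout, $\mathcal S^n$ and $\mathcal S^n_+$ are the symmetric and the positive semidefinite matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|$ is the Frobenius norm. The projection onto a closed convex set $\Omega$ is $P_\Omega$. The letters $c$ and $L$ denote positive constants that may change from line to line. They may depend on the data, the parameters and a given bounded set, but not on $k$.

## 2. Preliminaries

Let $X^*$ be the unique solution of (1.1), and let $\nu=\dim\ker X^*$.

**Definition 2.1.** A pair $\{i,j\}$ with $i\ne j$ is *active* if $|X^*_{ij}|=\alpha$, and *inactive* otherwise.

**Assumption 2.2.** The parameters satisfy $\beta>0$, $\gamma>0$ and $0<\rho\le\min\{1,1/\gamma\}$.

This assumption is in force throughout. It includes the range of [17] and the classical choice $\gamma=\rho=1$.

The normal cone $\mathcal N$ of $\mathcal B$ at $X^*$ consists of the matrices $Z$ with $Z_{ij}=0$ on inactive pairs and $X^*_{ij}Z_{ij}\ge0$ on active pairs. The diagonal of $Z$ is free. Put

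$$
\mathcal F=\{S\succeq0\mid SX^*=0\},\qquad \mathcal P=2(X^*-C)+\mathcal N,\qquad \mathcal M=\mathcal F\cap\mathcal P.\tag{2.1}
$$

The identity matrix is positive definite and lies in $\mathcal B$. Hence a feasible matrix solves (1.1) if and only if the set $\mathcal M$ built from it is nonempty. The optimal pairs $w=(Y,\lambda)$ of (1.2), where $\lambda$ is the multiplier, form the set

$$
\mathcal W^*=\{(X^*,\,X^*-C-S)\mid S\in\mathcal M\}.
$$

**Lemma 2.3** (Bukh and Cox [2]). *Let $1\le r<n$ and $a_r=\frac{(r-1)\sqrt{r+2}+2}{r(r+1)}$. Among any $n$ unit vectors in $\mathbb R^{n-r}$, two have an inner product of absolute value at least $1/(a_rn-1)$.*

We apply this to Gram vectors of $X^*$. Since $a_2=2/3$ and $a_3=(1+\sqrt5)/6$, we obtain

$$
\nu\ge2\ \Rightarrow\ n\ge\tfrac32(1+1/\alpha),\qquad
\nu\ge3\ \Rightarrow\ n\ge\tfrac32(\sqrt5-1)(1+1/\alpha).\tag{2.2}
$$

**Lemma 2.4.** *Let $V\subseteq\mathbb R^n$ be a subspace, let $\mathcal F_V=\{S\succeq0\mid\operatorname{range}S\subseteq V\}$, and let $\mathcal P$ be a polyhedron that meets $\mathcal F_V$. Put $\eta=\min\{1,2^{1-\dim V}\}$. Then, on every bounded set,*

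$$
\operatorname{dist}(S,\mathcal F_V\cap\mathcal P)\le L\,\delta^{\eta},\qquad\text{where }\delta=\operatorname{dist}(S,\mathcal F_V)+\operatorname{dist}(S,\mathcal P).
$$

*Proof.* We use induction on $\dim V$. The estimate holds with exponent one if $\mathcal F_V$ is polyhedral, or if $\mathcal P$ meets the relative interior of $\mathcal F_V$ [1, Corollary 3]. The first case covers $\dim V\le1$.

In the remaining case, some hyperplane separates the two sets and does not contain $\mathcal F_V$ [15, Theorem 20.2]. It passes through the origin, because $\mathcal F_V$ is a cone that meets $\mathcal P$. So there is a matrix $H$ with $\langle H,\cdot\rangle\le0$ on $\mathcal P$ whose compression to $V$ is positive semidefinite and nonzero. Let $V'\subsetneq V$ be the kernel of this compression. Then $\mathcal F_V\cap\mathcal P=\mathcal F_{V'}\cap\mathcal P$.

The matrix $S'=P_{\mathcal F_V}(S)$ satisfies $\langle H,S'\rangle\le L\delta$. Hence its diagonal block on the orthogonal complement of $V'$ in $V$ is $O(\delta)$. Since $S'$ is positive semidefinite and bounded, its off-diagonal block is $O(\sqrt\delta)$. Thus $\operatorname{dist}(S,\mathcal F_{V'})\le L\sqrt\delta$, and the induction hypothesis for $V'$ finishes the proof. $\square$

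## 3. The ADMM with larger step size and its convergence rate

Applied to (1.2) without proximal terms, the method of [17] reads as follows.

**Algorithm 3.1.**

**Step 0.** Choose parameters as in Assumption 2.2 and any $w^0=(Y^0,\lambda^0)\in\mathcal S^n\times\mathcal S^n$. Set $k=0$.

**Step 1.** (Prediction) Compute

$$
\tilde X^k=P_{\mathcal S^n_+}\Big(\frac{\beta Y^k+\lambda^k+C}{1+\beta}\Big),\quad
\tilde Y^k=P_{\mathcal B}\Big(\frac{\beta\tilde X^k-\lambda^k+C}{1+\beta}\Big),\quad
\tilde\lambda^k=\lambda^k-\gamma\beta(\tilde X^k-\tilde Y^k).
$$

**Step 2.** (Correction) Set $w^{k+1}=w^k+\rho\big((\tilde Y^k,\tilde\lambda^k)-w^k\big)$, increase $k$ by one, and return to Step 1.

**Remark 3.2.** The method in [17] also stores $X^{k+1}=(1-\rho)X^k+\rho\tilde X^k$. This sequence does not influence the others, and it converges linearly whenever $\tilde X^k$ does.

We write $w^+$ for the successor of $w=(Y,\lambda)$, and $\tilde X,\tilde Y$ for the predictors computed from $w$. The matrices

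$$
S=(1+\beta)\tilde X-\beta Y-\lambda-C,\qquad Z=\beta\tilde X-\lambda+C-(1+\beta)\tilde Y\tag{3.1}
$$

are continuous functions of $w$. By the properties of projections, $S\succeq0$, $S\tilde X=0$, and $Z$ is normal to $\mathcal B$ at $\tilde Y$. Every point of $\mathcal W^*$ is a fixed point, with $\tilde X=\tilde Y=X^*$.

As in [17], we use the norm $\|w\|_M^2=\beta\|Y\|^2+\frac1{\beta\gamma}\|\lambda\|^2$. Put $\bar S(w)=X^*-C-\lambda$. The *primal-dual error* $D(w)$ is the $M$-distance from $w$ to $\mathcal W^*$, so that

$$
D(w)^2=\beta\|Y-X^*\|^2+\frac1{\beta\gamma}\operatorname{dist}(\bar S(w),\mathcal M)^2.\tag{3.2}
$$

The *primal error* $e(w)\ge0$ is defined by

$$
e(w)^2=\|\tilde X-X^*\|^2+\|\tilde Y-X^*\|^2+\|Y-X^*\|^2.
$$

The first lemma gives Fejér monotonicity and controls the effect of changing the input.

**Lemma 3.3.** *Let $c_0=\rho\beta/(1+\beta)$.*

(i) *For all $w$ and all $w^*\in\mathcal W^*$, we have $\|w^+-w^*\|_M^2\le\|w-w^*\|_M^2-c_0e(w)^2$. In particular,*

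$$
D(w^+)^2\le D(w)^2-c_0e(w)^2.\tag{3.3}
$$

(ii) *If $w'$ is a fixed point of the iteration with another input $C'$, then*

$$
\|w^k-w'\|_M^2\le\|w^0-w'\|_M^2+k\|C-C'\|^2.
$$

*Proof.* Compare one step from $w$ with input $C$ and one step from $w'$ with input $C'$. Let $\partial$ denote the difference of corresponding quantities, and put

$$
r=\partial\tilde X-\partial\tilde Y,\quad h=\partial\tilde Y-\partial Y,\quad
\mu=\|\partial\tilde X\|^2+\|\partial\tilde Y\|^2-\langle\partial C,\partial\tilde X+\partial\tilde Y\rangle .
$$

Normal cones are monotone, so $\langle\partial Z,\partial\tilde Y\rangle-\langle\partial S,\partial\tilde X\rangle\ge0$. By (3.1), this inequality reads

$$
\langle\partial\lambda,r\rangle-\beta\langle\partial Y,h\rangle\ge\mu+\beta\big(\|r\|^2+\|h\|^2+\langle r,h\rangle\big).
$$

Expanding the correction step and using $\rho\le1$ and $\rho\gamma\le1$, we get

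$$
\begin{aligned}
\|\partial w\|_M^2-\|\partial w^+\|_M^2
&=2\rho\big(\langle\partial\lambda,r\rangle-\beta\langle\partial Y,h\rangle\big)-\rho\beta\big(\rho\|h\|^2+\rho\gamma\|r\|^2\big)\\
&\ge\rho\big(2\mu+\beta\|r+h\|^2\big).
\end{aligned}
$$

For (i), take $C'=C$ and $w'=w^*$. Then $r+h=\tilde X-Y$, and it remains to use

$$
\|\tilde X-X^*\|^2+\beta\|\tilde X-Y\|^2\ge\tfrac\beta{1+\beta}\|Y-X^*\|^2.
$$

For (ii), use $2\mu\ge-\|\partial C\|^2$ and sum over the steps. $\square$

Next we show that the primal error controls the distance to each of the two sets in (2.1).

**Lemma 3.4.** *On every bounded set of points $w$,*

$$
\|S-\bar S(w)\|+\operatorname{dist}(\bar S(w),\mathcal F)+\operatorname{dist}(\bar S(w),\mathcal P)\le L\,e(w).
$$

*Proof.* From (3.1),

$$
S-\bar S(w)=\tilde X-X^*+\beta(\tilde X-Y),\qquad
2(X^*-C)+Z-\bar S(w)=X^*-\tilde Y+\beta(\tilde X-\tilde Y).
$$

Both right-hand sides are $O(e(w))$. So it suffices to bound $\operatorname{dist}(S,\mathcal F)$ and $\operatorname{dist}(Z,\mathcal N)$.

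Let $\Pi$ be the orthogonal projector onto $\ker X^*$. Then $\Pi S\Pi\in\mathcal F$. Since $S\tilde X=0$, we have $S(I-\Pi)=S(X^*-\tilde X)(X^*)^\dagger$, where $\dagger$ denotes the pseudoinverse. Therefore

$$
\|S-\Pi S\Pi\|\le2\|S(I-\Pi)\|\le Le(w).
$$

Now obtain $Z'$ from $Z$ by setting to zero the entries at which $\tilde Y_{ij}\ne X^*_{ij}$. Then $Z'\in\mathcal N$. If a nonzero entry was removed, then $\tilde Y_{ij}=\pm\alpha$. In that case $|\tilde Y_{ij}-X^*_{ij}|\ge\kappa$, where $\kappa$ is the least nonzero number among the $|X^*_{ij}\pm\alpha|$. Hence $\|Z-Z'\|\le\|Z\|\,\|\tilde Y-X^*\|/\kappa\le Le(w)$. $\square$

**Theorem 3.5.** *The sequence generated by Algorithm 3.1 converges to some $w^\infty\in\mathcal W^*$. For every bounded set of initial points there are $L>0$ and $\vartheta\in(0,1)$ such that, for all $k\ge1$,*

$$
\|w^k-w^\infty\|_M+e(w^k)\le
\begin{cases}
L\vartheta^k,&\text{if }\nu\le1,\\
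Lk^{-1/(2^\nu-2)},&\text{if }\nu\ge2.
\end{cases}
$$

*Proof.* By Lemma 3.3(i), the iterates stay in a bounded set. On that set, (3.2), Lemma 3.4 and Lemma 2.4 with $V=\ker X^*$ give

$$
D(w)\le L\,e(w)^{\eta},\qquad\eta=\min\{1,2^{1-\nu}\}.\tag{3.4}
$$

Write $D_k=D(w^k)$. By (3.3), $D_{k+1}^2\le D_k^2-cD_k^{2/\eta}$. If $\nu\le1$, this is geometric decay. If $\nu\ge2$, put $a=2^{\nu-1}-1$. As long as $D_{k+1}>0$, convexity of $x\mapsto x^{-a}$ gives $D_{k+1}^{-2a}\ge D_k^{-2a}+ac$. Hence $D_k\le Lk^{-1/(2a)}$.

Applying Lemma 3.3(i) with the point of $\mathcal W^*$ nearest to $w^k$ gives $\|w^j-w^k\|_M\le2D_k$ for $j\ge k$. So the sequence converges to a point of $\mathcal W^*$, and $\|w^k-w^\infty\|_M\le2D_k$. Finally, (3.3) gives $e(w^k)\le D_k/\sqrt{c_0}$. $\square$

Combining this theorem with (2.2) removes all reference to the unknown solution.

**Corollary 3.6.** *For every input and every initial point, Algorithm 3.1 converges R-linearly if $n<\frac32(1+1/\alpha)$. It converges at least at the rate $O(k^{-1/2})$ if $n<\frac32(\sqrt5-1)(1+1/\alpha)$.*

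## 4. Calibrating problems with slow convergence

In this section $m=1/\alpha\ge5$. Define

$$
p=\Big\lceil\frac{m+1}2\Big\rceil,\quad y=m+1-p,\quad q=\lceil y\rceil,\quad
\theta=\frac yp,\quad\zeta=\frac{q/\theta-m}{q-1}.
$$

Then $y>(m-1)/2\ge2$, $p\ge3$, $q\ge3$, $0<\theta\le1$ and $2p+q=N(\alpha)$. We abbreviate $N=N(\alpha)$.

Split $N$ indices into classes $J_1,J_2,J_3$ of sizes $p,p,q$, with indicator vectors $\mathbf 1_1,\mathbf 1_2,\mathbf 1_3$. Let $Q$ be the symmetric matrix with unit diagonal and the following off-diagonal entries.

| | $J_1$ | $J_2$ | $J_3$ |
|---|---|---|---|
| $J_1$ | $-\alpha$ | $\theta\alpha$ | $\alpha$ |
| $J_2$ | $\theta\alpha$ | $-\alpha$ | $\alpha$ |
| $J_3$ | $\alpha$ | $\alpha$ | $\zeta\alpha$ |

For odd integers $m$ the classes have equal size, and $Q$ is an extremal configuration for Lemma 2.3 with $r=2$; compare [2].

**Lemma 4.1.** *We have $-1\le\zeta<1/2$, and $Q$ is positive semidefinite. Its kernel is spanned by the orthogonal vectors*

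$$
u=\mathbf 1_1-\mathbf 1_2,\qquad v=\mathbf 1_1+\mathbf 1_2-\omega\mathbf 1_3,\qquad\text{where }\omega=2y/q.
$$

*If $m$ is an integer, then $\zeta=-1$ and $\omega=2$.*

*Proof.* Since $(1+\theta)/\theta=(m+1)/y$, we have

$$
(q-1)(\zeta+1)=(m+1)\,\frac{q-y}{y}.
$$

The right-hand side is nonnegative, vanishes for integer $m$, and is less than $2(m+1)/(m-1)\le3$. As $q-1\ge2$, the assertions on $\zeta$ follow. For integer $m$ we also have $q=y$, so $\omega=2$.

Put $h=\theta\mathbf 1_1+\theta\mathbf 1_2+\mathbf 1_3$, and let $\Pi_r=\operatorname{Diag}(\mathbf 1_r)-\mathbf 1_r\mathbf 1_r^\top/|J_r|$ for $r=1,2,3$. Comparing entries gives

$$
mQ=\theta^{-1}hh^\top+(m+1)(\Pi_1+\Pi_2)+(m-\zeta)\Pi_3.
$$

So $Q\succeq0$, and its kernel consists of the vectors that are constant on each class and orthogonal to $h$. $\square$

Our inputs are built from a prescribed solution. Take a feasible matrix $X^*$, a matrix $S^*\in\mathcal F$, and a set $\mathcal T$ of pairs. Define $Z^*\in\mathcal N$ by $Z^*_{ii}=S^*_{ii}$, by $Z^*_{ij}=\frac12\operatorname{sign}X^*_{ij}$ on active pairs outside $\mathcal T$, and by $Z^*_{ij}=0$ on all other pairs. Set

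$$
C=X^*-\tfrac12(S^*-Z^*).\tag{4.1}
$$

Then $S^*\in\mathcal M$, so $X^*$ solves (1.1), and $w^*=(X^*,X^*-C-S^*)$ lies in $\mathcal W^*$. A matrix $S$ belongs to $\mathcal P$ if and only if

$$
\begin{cases}
S_{ij}-S^*_{ij}=0&\text{on inactive pairs},\\
\operatorname{sign}(X^*_{ij})\,(S_{ij}-S^*_{ij})\ge0&\text{on active pairs in }\mathcal T,\\
\operatorname{sign}(X^*_{ij})\,(S_{ij}-S^*_{ij})\ge-\frac12&\text{on the other active pairs}.
\end{cases}\tag{4.2}
$$

The matrix $C$ has unit diagonal. In both constructions below, $|S^*_{ij}|\le1$ for $i\neq j$, so all entries of $C$ lie in $[-1,1]$.

**Theorem 4.2.** *Let $\alpha\le1/5$ and $n\ge N(\alpha)$. There is an input $C$, with unit diagonal and entries in $[-1,1]$, that has the following property. For all parameters satisfying Assumption 2.2, there is a nonempty open set of initial points from each of which*

$$
ck^{-1/2}\le\|w^k-w^\infty\|_M\le Lk^{-1/2},\qquad ck^{-1}\le e(w^k)\le Lk^{-1}\qquad(k\ge1).
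$$

*The constants may depend on the initial point.*

*Proof.* Take $X^*=Q\oplus I_{n-N}$, and extend $u$ and $v$ by zeros. Let $S^*=uu^\top$, let $\mathcal T$ consist of one pair inside $J_3$, and define $C$ by (4.1). Put $\Delta=uv^\top+vu^\top$.

*Step 1: the multipliers.* The elements of $\mathcal F$ are the matrices

$$
a\,uu^\top+b\,\Delta+g\,vv^\top,\qquad a,g\ge0,\quad b^2\le ag.\tag{4.3}
$$

On the pair in $\mathcal T$, such a matrix has the entry $\omega^2g$. That pair is either inactive or has $X^*_{ij}=-\alpha$. In both cases (4.2) forces $g=0$, and hence $b=0$. Thus $\mathcal M\subseteq\mathbb R_+uu^\top$, and $\Delta$ is orthogonal to $\mathcal M$.

We can therefore split (3.2) as $D^2=\phi^2+\psi^2$, where $\psi\ge0$ and

$$
\phi(w)=\frac{\langle\Delta,\bar S(w)\rangle}{\sqrt{\beta\gamma}\,\|\Delta\|},\qquad
\psi(w)^2=\beta\|Y-X^*\|^2+\frac1{\beta\gamma}\operatorname{dist}(\bar S(w),\mathcal M+\mathbb R\Delta)^2.
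$$

Let $U$ be a small open $M$-ball centered at $w^*$. By Lemma 3.3(i), the iteration maps $U$ into itself. We show that there is $L_0\ge1$ such that, on $U$,

$$
\psi(w)\le L_0e(w),\qquad|\phi(w^+)-\phi(w)|\le L_0D(w)e(w).\tag{4.4}
$$

*Step 2: the first estimate in (4.4).* Write $S'=P_{\mathcal F}(\bar S(w))$ in the form (4.3). By Lemma 3.4, $S'$ is within $Le(w)$ of $\bar S(w)$, and it violates each condition in (4.2) by at most $Le(w)$. The pair in $\mathcal T$ gives $g\le Le(w)$.

If $\theta<1$, the pairs between $J_1$ and $J_2$ are inactive. They give $|a-g-1|\le Le(w)$, so $a\,uu^\top$ is within $Le(w)$ of $S^*$. If $\theta=1$, these pairs are active. For small $U$ we have $|a-1|\le\frac12$, and then (4.2) shows that $a\,uu^\top\in\mathcal M$. In both cases $\operatorname{dist}(S',\mathcal M+\mathbb R\Delta)\le Le(w)$, which proves the estimate.

*Step 3: the second estimate in (4.4).* The difference $\phi(w^+)-\phi(w)$ is a fixed multiple of $\langle\Delta,\tilde X-\tilde Y\rangle$.

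The matrix $\Delta$ vanishes on $J_1\times J_2$ and on $J_3\times J_3$. So its nonzero off-diagonal entries occur only where $Z^*_{ij}\ne0$. At $w^*$ the matrix $Z$ in (3.1) equals $Z^*$. By continuity, on a small ball $U$ these entries of $Z$ keep their signs, which forces $\tilde Y_{ij}=X^*_{ij}$ there. The diagonals of $\tilde Y$ and $X^*$ also agree. Hence $\langle\Delta,\tilde Y\rangle=\langle\Delta,X^*\rangle=0$.

It remains to bound $\langle\Delta,\tilde X\rangle=2v^\top\tilde Xu$. Let $\hat S=\hat a\,uu^\top$ be the projection of $\bar S(w)$ onto $\mathcal M$. For small $U$ we have $\hat a\ge\frac12$. Lemma 3.4, (3.2) and (3.3) give $\|S-\hat S\|\le LD(w)$. Since $\tilde XS=0$ and $X^*v=0$,

$$
0=v^\top\tilde XSu=\hat a\|u\|^2\,v^\top\tilde Xu+v^\top(\tilde X-X^*)(S-\hat S)u.
$$

Therefore $|v^\top\tilde Xu|\le Le(w)D(w)$, as required.

*Step 4: an invariant open set.* Write $D,\phi,\psi,e$ for the values at $w\in U$, and $D_+,\phi_+,\psi_+$ for the values at $w^+$. Put $\tau=c_0/(2L_0^2)\in(0,1)$. By (4.4),

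$$
\phi^2-\phi_+^2\le2|\phi|\,|\phi_+-\phi|\le2L_0D^2e.
$$

Combining this with (3.3), Young's inequality and $\psi\le L_0e$ gives

$$
\psi_+^2\le\psi^2-\frac{c_0}2e^2+\frac{D^4}\tau\le(1-\tau)\psi^2+\frac{D^4}\tau.\tag{4.5}
$$

Let $K=\sqrt2/\tau$ and $\mathcal R=\{w\in U\mid\psi(w)<KD(w)^2\}$. This set is open, and $D>0$ on it. It is nonempty, since it contains $w^*+(0,t\Delta)$ for all small $t\ne0$.

Let $w\in\mathcal R$. The first inequality in (4.5) gives $e\le L_1D^2$ for a constant $L_1$. Consequently, with $L_2=K^2+2L_0L_1$,

$$
D_+^2\ge\phi_+^2\ge\phi^2-2L_0L_1D^4\ge D^2(1-L_2D^2).\tag{4.6}
$$

The second inequality in (4.5) gives $\psi_+^2<(1-\tau/2)K^2D^4$. Now shrink $U$, which does not affect the constants, so that $L_2D^2\le\tau/4$ on $U$. Then (4.6) yields $D_+^4\ge(1-\tau/2)D^4$, and so $\psi_+<KD_+^2$. Thus $\mathcal R$ is invariant.

*Step 5: the rates.* For $w^0\in\mathcal R$, (4.6) gives $D(w^{k+1})^{-2}\le D(w^k)^{-2}+2L_2$. Hence

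$$
\|w^k-w^\infty\|_M\ge D(w^k)\ge ck^{-1/2}.
$$

The matching upper bound is Theorem 3.5 with $\nu=2$. Finally, $cD^2\le e\le L_1D^2$ on $\mathcal R$, by (3.4) and Step 4. This gives the two bounds on $e(w^k)$. $\square$

For integer $m$ we have $N(\alpha)=\lceil\frac32(m+1)\rceil$. For other $m$, $N(\alpha)$ exceeds this number by at most one. Corollary 3.6 and Theorem 4.2 therefore answer the question of Section 1.

**Corollary 4.3.** *Let $1/\alpha\ge5$ be an integer, and fix any parameters satisfying Assumption 2.2. Algorithm 3.1 converges R-linearly for every input and every initial point if and only if $n<\frac32(1+1/\alpha)$. For*

$$
\tfrac32(1+1/\alpha)\le n<\tfrac32(\sqrt5-1)(1+1/\alpha),
$$

*its worst-case rate is exactly $k^{-1/2}$.*

**Remark 4.4.** For $\alpha=0.1$ the threshold is $n=17$, and the classes have sizes $6,6,5$. The solution and the slow input both have unit diagonal, and their other entries are as follows.

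| Position | $X^*_{ij}$ | $C_{ij}$ |
|---|---|---|
| inside $J_1$, or inside $J_2$ | $-0.1$ | $-0.85$ |
| between $J_1$ and $J_2$ | $1/12$ | $7/12$ |
| between $J_1\cup J_2$ and $J_3$ | $0.1$ | $0.35$ |
| the pair in $\mathcal T$ | $-0.1$ | $-0.1$ |
| other pairs inside $J_3$ | $-0.1$ | $-0.35$ |

We now obtain slower rates in higher dimensions by joining copies of $Q$. From here on, $m\ge5$ is an integer.

Choose two disjoint pairs of indices of $Q$: an *entry pair* inside $J_3$, and an *exit pair* $\{i_1,i_3\}$ with $i_1\in J_1$ and $i_3\in J_3$. This is possible because $q\ge3$. Change the sign of row and column $i_1$ of $Q$, and of coordinate $i_1$ of $u$ and $v$. Both pairs now carry the value $-\alpha$. On these pairs, the matrix (4.3) has the entries

$$
4g\ \text{ on the entry pair},\qquad2(b+g)\ \text{ on the exit pair}.\tag{4.7}
$$

Take $d\ge1$ copies of this signed matrix. For $\ell<d$, identify the exit pair of copy $\ell$ with the entry pair of copy $\ell+1$. This leaves $d(N-2)+2$ indices. Let $u_\ell,v_\ell$ be the kernel vectors of copy $\ell$, extended by zeros.

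**Lemma 4.5.** *There is a feasible matrix $Q_d$ of order $d(N-2)+2$ that restricts to the signed matrix $Q$ on every copy. Its entries have absolute value less than $\alpha$ on pairs that do not lie in a common copy. The vectors $u_1,v_1,\dots,u_d,v_d$ form a basis of its kernel.*

*Proof.* We construct Gram vectors, adding one copy at a time. Place the entry pair of the new copy on the exit pair of the preceding copy, and let $\Gamma$ be the plane spanned by these two vectors. Place the components of the new vectors orthogonal to $\Gamma$ in fresh coordinates.

Consider any old or new vector outside the shared pair. Its inner products with the two shared vectors are at most $\alpha$ in absolute value. The Gram matrix of the shared pair has least eigenvalue $1-\alpha$. So the projection of this vector onto $\Gamma$ has squared length at most $2\alpha^2/(1-\alpha)<\alpha$. The inner product of an old vector and a new vector equals that of their projections onto $\Gamma$. This proves the bound on the entries.

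Each new copy adds $N-2$ vectors and $N-4$ dimensions, so the nullity is $2d$. The vectors $u_\ell,v_\ell$ are linear relations among the Gram vectors, so they lie in the kernel. Each copy has an index in $J_1$ and an index in $J_2$ that belong to no other copy. At these two *private* indices, $(u_\ell,v_\ell)$ takes the values $(1,1)$ and $(-1,1)$. Hence the $2d$ vectors are independent. $\square$

**Theorem 4.6.** *Let $1/\alpha\ge5$ be an integer, let $d\ge1$ and $n\ge d(N(\alpha)-2)+2$, and put $\sigma_d=1/(2^{d+1}-2)$. There are an input $C$, with unit diagonal and entries in $[-1,1]$, and a point $w^*\in\mathcal W^*$ that have the following property. For all parameters satisfying Assumption 2.2 and every ball $U$ centered at $w^*$, there is $c>0$ such that, for each $k\ge1$, some initial point in $U$ gives*

$$
D(w^k)\ge ck^{-\sigma_d}\qquad\text{and}\qquad e(w^k)\ge ck^{-1/2-\sigma_d}.
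$$

*Proof.* Let $X^*$ be $Q_d$ padded with an identity block, and let $S^*=\sum_\ell u_\ell u_\ell^\top$. Let $\mathcal T$ consist of the $d$ entry pairs, on which $S^*$ vanishes. Define $C$ by (4.1).

*Step 1: a functional that vanishes on $\mathcal M$.* With $B_\ell=[u_\ell\ v_\ell]$, every element of $\mathcal F$ has a unique representation

$$
\sum_{\ell,\ell'}B_\ell\,\Theta_{\ell\ell'}B_{\ell'}^\top,\qquad\Theta\succeq0,\qquad
\Theta_{\ell\ell}=\begin{pmatrix}a_\ell&b_\ell\\b_\ell&g_\ell\end{pmatrix}.
$$

Extend the coefficient $b_d$ to a linear functional $\Lambda$ on $\mathcal S^n$. We claim that, on bounded sets,

$$
|\Lambda(S)|\le L\delta^{2^{-d}},\qquad\text{where }\delta=\operatorname{dist}(S,\mathcal F)+\operatorname{dist}(S,\mathcal P).\tag{4.8}
$$

It suffices to treat $S\in\mathcal F$. A pair formed by private indices of two different copies is inactive, and $S^*$ vanishes on it. By (4.2), the corresponding entry of $S$ is $O(\delta)$. Since $(1,1)$ and $(-1,1)$ are independent, $\Theta_{\ell\ell'}=O(\delta)$ for $\ell\ne\ell'$. The conditions (4.2) on $\mathcal T$, together with (4.7), now give

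$$
4g_1\le L\delta,\qquad2(b_\ell+g_\ell)+4g_{\ell+1}\le L\delta\quad(1\le\ell<d).
$$

Also $g_\ell\ge0$ and $b_\ell^2\le a_\ell g_\ell\le Lg_\ell$. Induction gives $|b_\ell|\le L\delta^{2^{-\ell}}$, which proves (4.8).

In particular $\Lambda=0$ on $\mathcal M$. By (3.2) and Lemma 3.4, on bounded sets we obtain

$$
D(w)\ge c\,|\Lambda(\bar S(w))|,\qquad e(w)\ge c\,|\Lambda(\bar S(w))|^{2^d}.\tag{4.9}
$$

*Step 2: a fixed point for a nearby input.* For small $t>0$, define $t_d=t$ and $t_\ell=4t_{\ell+1}^2$ for $\ell<d$. Then $t_\ell\le t$ and $t_1^2=O(t^{2^d})$. Let $S(t)\in\mathcal F$ correspond to the block diagonal matrix $\Theta$ with

$$
a_\ell=1+t_\ell^2,\qquad b_\ell=-t_\ell,\qquad g_\ell=t_\ell^2.
$$

We check the conditions (4.2) for $S(t)$.

- On pairs that do not lie in a common copy, both $S(t)$ and $S^*$ vanish.
- Between $J_1$ and $J_2$ in one copy, the two matrices agree, because $a_\ell-g_\ell=1$.
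- On active pairs outside $\mathcal T$, the conditions hold for small $t$, because $S(t)\to S^*$.
- On the pair shared by copies $\ell$ and $\ell+1$, the entry of $S(t)$ is $2(t_\ell^2-t_\ell)+4t_{\ell+1}^2=2t_\ell^2-t_\ell\le0$.

The only violated condition is the one on the entry pair of the first copy, where $S(t)$ equals $4t_1^2$. Let $E$ be the symmetric matrix with ones on that pair and zeros elsewhere, and put $C_t=C-2t_1^2E$. Replacing $C$ by $C_t$ translates $\mathcal P$ by $4t_1^2E$. So $X^*$ also solves the problem with input $C_t$, with multiplier $S(t)$. Hence

$$
w(t)=(X^*,\,X^*-C_t-S(t))
$$

is a fixed point of the iteration with input $C_t$.

*Step 3: the lower bound.* Run Algorithm 3.1 with the original input $C$ from $w^0=w(t)$, which lies in $U$ for small $t$. By Lemma 3.3(ii),

$$
\|w^k-w(t)\|_M\le\sqrt k\,\|C-C_t\|\le L\sqrt k\,t^{2^d}.
$$

Since $\bar S(w(t))=S(t)+C_t-C$ and $\Lambda(S(t))=-t$, it follows that

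$$
|\Lambda(\bar S(w^k))|\ge t-L\sqrt k\,t^{2^d}\qquad(k\ge1).
$$

Choose $t=\varepsilon k^{-\sigma_d}$, so that $\sqrt k\,t^{2^d-1}=\varepsilon^{2^d-1}$. For a sufficiently small $\varepsilon>0$, independent of $k$, we get $|\Lambda(\bar S(w^k))|\ge t/2$. The theorem now follows from (4.9) and the identity $2^d\sigma_d=\frac12+\sigma_d$. $\square$

**Remark 4.7.** In Theorem 4.6 the input is fixed but the initial point depends on $k$, whereas Theorem 4.2 describes single trajectories. By (3.3), the primal errors are always square summable. So the number $1/2$ in the primal exponent of Theorem 4.6 cannot be replaced by a smaller one.

**Remark 4.8.** Let $\sigma(n)$ be the supremum of the exponents $\sigma$ such that, for every input, $D(w^k)=O(k^{-\sigma})$ uniformly on bounded sets of initial points. For $\alpha=0.1$ we have proved that

$$
\sigma(n)=\infty\quad(n\le16),\qquad\sigma(n)=\tfrac12\quad(17\le n\le20),
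$$

$$
2^{-n}\le\sigma(n)\le\frac1{2^{\lfloor(n-2)/15\rfloor+1}-2}\quad(n\ge17).
$$

For example, $\sigma(100)\le1/126$, and $n=100$ is the smallest dimension tested in [17]. Our inputs are degenerate by construction, so this does not conflict with the fast convergence observed there on random inputs.

## 5. Conclusions

For the calibrating problem with an integer $1/\alpha\ge5$, we have found the exact dimension in which the ADMM with larger step size, without proximal terms, loses its guarantee of linear convergence. It is the least dimension in which a feasible matrix can have nullity two, and it does not depend on the admissible choice of $\beta$, $\gamma$ and $\rho$. The worst-case rate is $k^{-1/2}$ at the threshold, and its exponent then decays exponentially with the dimension.

Three questions remain. For some non-integer values of $1/\alpha$, our bounds leave one dimension undecided. The exact value of $\sigma(n)$ is unknown beyond the range of Corollary 4.3. Finally, our slow trajectories start near a solution, and we have not shown that the zero initial point used in [17] can be equally slow.
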